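\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\def\tr{{\rm tr}}
\def\sgn{{\rm sgn}}
\def\cor{{\rm cor}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bu}{\boldsymbol{u}}
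\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\ec}{\epsilon_{\rm c}}

\newtheorem{theorem}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Statistical and Computational Rates of Sparse Canonical Correlation Analysis for Contaminated Elliptical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the estimation of leading canonical vectors with $\ell_1$ norm at most $\tau$ from $n$ elliptical observations in dimension $p$, a fraction $\eta$ of which is replaced by an adversary. For $\eta=0$, and under conditions on the radius and the spectrum, Qian, Liu and Feng bounded the loss in correlation of a spatial-sign estimator by $\tau^2\{\sqrt{(\log p)/n}+p^{-1/2}\}$. We attain $\tau\sqrt{(\log p)/n}+\eta$ for every radial law and every scatter matrix, and we determine the minimax rate for the directions in every dimension. For well-conditioned scatter matrices, we give a polynomial-time algorithm with loss $\tau^2n^{-1/2}+\tau^2\eta^{1/2}n^{-1/4}+\eta+p^{-1}$, up to logarithmic factors. A lower bound for low-degree polynomials matches the first two terms. For $s$-sparse vectors, this indicates that outliers raise the sample size needed by efficient methods from $s^2$ to $s^2+\eta^2s^4$, while $s\log p$ observations suffice statistically.

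{\it Keywords}: Adversarial contamination, Canonical correlation analysis, Elliptical symmetric distributions, Minimax rate, Spatial-sign
\end{abstract}

\section{Introduction}

Canonical correlation analysis (CCA) selects a linear combination from each of two groups of variables so that the two combinations are as correlated as possible \citep{Hotelling}. In genomics and imaging the dimension $p$ often exceeds the sample size $n$, and the combinations are then assumed to be sparse. Such data can also have heavy tails and gross errors. These are separate difficulties, since heavy tails are part of the model whereas a gross error can be any vector.

The theory of sparse CCA is most complete for Gaussian data. \citet{GMRZ} found the minimax rates over weak $\ell_q$ balls when the marginal covariance matrices have bounded spectra and the residual canonical correlations are a small fraction of the leading ones. \citet{GMZ} gave a polynomial-time method for $s$-sparse vectors and showed, under the planted clique hypothesis, that efficient methods need about $s^2$ observations. Other algorithms were analysed by \citet{Tan} and \citet{Mai}. Recent work treats decaying signals \citep{Xu} and transfer learning \citep{Fu}.

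For non-Gaussian data, \citet{Wilms} and \citet{Alfons} proposed robust procedures, and \citet{Yoon} used Kendall's tau. The work closest to ours is \citet{QLF}; see also \citet[Section 6.9]{Feng}. They insert the spatial-sign covariance matrix into an $\ell_1$-penalized program. Suppose that the canonical vectors have $\ell_1$ norm at most $\tau$. Their main theorem gives a local maximizer whose correlation falls short of the optimum by at most a constant times
\begin{equation}\label{old}
\tau^2\bigl\{\sqrt{(\log p)/n}+p^{-1/2}\bigr\}.
\end{equation}
Its squared angular error is at most of order (\ref{old}) divided by the gap $\gamma$ between the first two canonical correlations. The theorem requires bounded eigenvalues, moment conditions on the radius and its inverse, and a sample without outliers.

Adversarial outliers have been studied for other high-dimensional problems. \citet{CGR} obtained minimax scatter estimators by matrix depth. \citet{Novikov} estimated an elliptical scatter matrix in polynomial time from about $p^2/\eta^2$ observations, where $\eta$ is the fraction of outliers. \citet{DKKPP} estimated an $s$-sparse Gaussian mean with unknown covariance to error nearly $\eta$ from about $s^4/\eta^2$ observations, and gave evidence that $s^4$ is needed for error $o(\sqrt\eta)$. We know of no published rate for sparse CCA under adversarial contamination.

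In this article we determine the statistical rate for this problem and, in the low-degree sense, the computational rate. Theorem~\ref{t:upper} replaces (\ref{old}) by $\tau\sqrt{(\log p)/n}+\eta$ with no condition on the radius or the spectrum. Even for clean Gaussian data, it dispenses with the two conditions of \citet{GMRZ} mentioned above. Theorem~\ref{t:lower} shows that our bounds are optimal. The estimator in Theorem~\ref{t:upper} is not efficiently computable, so Theorem~\ref{t:poly} gives a polynomial-time alternative, which also improves (\ref{old}). Its error contains a new term $\tau^2\eta^{1/2}n^{-1/4}$, and Theorem~\ref{t:ld} shows that low-degree polynomial tests cannot detect correlations below this level.

The article proceeds as follows. Section 2 gives the minimax theory, Section 3 treats computation, and Section 4 concludes. The proofs are collected in the Appendix.

\section{Sign-based sparse canonical correlation analysis}

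Consider the elliptical model
\[
\bX=\boldsymbol{\mu}+r\Sig^{1/2}\bu\in\mathbb{R}^p,\qquad
\Sig=\begin{pmatrix}\Sig_1&\Sig_{12}\\ \Sig_{21}&\Sig_2\end{pmatrix}\succ0,
\]
where $\bu$ is uniform on the unit sphere, $r>0$ is independent of $\bu$, and the blocks have sizes $p_1+p_2=p$. The centre and the law of $r$ are unknown and unrestricted. We fix the scale of $\Sig$ by $\max_j\Sigma_{jj}=1$.

For a symmetric matrix $\bV$ we write $\bV[\ba]=\ba^\top\bV\ba$. If $\bV\succ0$, we also write $\norm{\ba}_{\bV}=\bV[\ba]^{1/2}$ and $\cor_{\bV}(\ba,\bb)=\ba^\top\bV\bb/(\norm{\ba}_{\bV}\norm{\bb}_{\bV})$. The norms $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ are entrywise. The letters $C$ and $c$ denote large and small positive constants, which are universal unless stated otherwise.

Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of $\Sig_1^{-1/2}\Sig_{12}\Sig_2^{-1/2}$, with $\rho_2=0$ if there is only one. Let $(\bw_{1,*},\bw_{2,*})$ be a leading canonical pair, so that $\Sig_j[\bw_{j,*}]=1$ and $\bw_{1,*}^\top\Sig_{12}\bw_{2,*}=\rho_1$. The losses of $\bw=(\bw_1,\bw_2)$ are
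\[
\cE(\bw)=\rho_1-\frac{\bw_1^\top\Sig_{12}\bw_2}{\norm{\bw_1}_{\Sig_1}\norm{\bw_2}_{\Sig_2}},\qquad
\cL(\bw)=\max_{j=1,2}\sin^2\angle(\Sig_j^{1/2}\bw_j,\Sig_j^{1/2}\bw_{j,*}).
\]
If a block of $\bw$ vanishes, we set $\cE=\rho_1$ and $\cL=1$. The squared sine of the Euclidean angle, used by \citet{QLF}, is at most $\cL$ times the condition number of $\Sig_j$, because $\sin^2\angle(\ba,\bb)=\min_t\norm{\ba-t\bb}_2^2/\norm{\ba}_2^2$.

\begin{assu}[Contamination]\label{a:cont}
An adversary inspects $n$ independent copies of $\bX$ and replaces at most $\eta n$ of them by arbitrary vectors, where $\eta\le1/2$. We observe the resulting $\bX_1,\ldots,\bX_n$.
\end{assu}
\begin{assu}[Gap]\label{a:gap}
$\rho_1-\rho_2\ge\gamma\ge0$.
\end{assu}
\begin{assu}[Sparsity]\label{a:sparse}
$\norm{\bw_{j,*}}_1\le\tau$ for $j=1,2$.
\end{assu}

Assumptions \ref{a:gap} and \ref{a:sparse} are those of \citet{QLF}, except that we allow $\gamma=0$. Our normalization forces $\tau\ge1$. Without loss of generality, $n=2m$ is even and $\eta n$ is an integer.

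Let $U(\bx)=\bx/\norm{\bx}_2$ with $U(\boldsymbol 0)=\boldsymbol 0$, and put $\bU_i=U(\bX_{2i}-\bX_{2i-1})$ for $i\le m$. The difference of two independent spherical vectors is spherical, and here it is almost surely nonzero. Before contamination the $\bU_i$ are therefore independent copies of $U(\bG)$ with $\bG\sim N(\boldsymbol 0,\Sig)$. At most $2\eta m$ of them are altered.

The bias term in (\ref{old}) comes from dividing by the Euclidean norm. The sign of a projection is unaffected by that division, so we fit the scatter matrix to these signs. For $\bV\succ0$ and $1\le k\le p$, define
\[
d_k(\bV)=\sup_{\ba,\bb}\Bigl|\frac1m\sum_{i=1}^m\sgn(\ba^\top\bU_i)\,\sgn(\bb^\top\bU_i)-\frac2\pi\arcsin\cor_{\bV}(\ba,\bb)\Bigr|,
\qquad \delta_k=\sqrt{\frac{k\log(ep/k)}{n}}.
\]
The supremum is over nonzero $\ba,\bb$ supported on a common set of $k$ coordinates. Let $\hat\Sig$ minimize $\max_k\{d_k(\bV)-C_0\delta_k\}$, to within $n^{-1/2}$, over all $\bV\succ0$ with largest diagonal entry one. Here $C_0$ is a large universal constant. This is a minimum distance estimator in the spirit of \citet{CGR}, fitted at all sparsity levels at once. Our estimator $\hat\bw$ solves
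\begin{equation}\label{prog}
\underset{\bw_1,\bw_2}{\operatorname{maximize}}\ \bw_1^\top\hat\Sig_{12}\bw_2
\quad\text{subject to}\quad \hat\Sig_j[\bw_j]=1,\quad\norm{\bw_j}_1\le2\tau\quad(j=1,2).
\end{equation}
It uses neither $\eta$ nor $\gamma$. Here and below, the output is arbitrary if a program is infeasible.

For $\alpha\in(0,1)$, put
\[
\epsilon=\sqrt{\frac{\log(ep/\alpha)}{n}},\qquad \eta_\alpha=\eta+\sqrt{\frac{\log(e/\alpha)}{n}},\qquad \beta_k=k^{-1/2}I(k<p).
\]
The following lemma takes the place of an entrywise bound on the scatter estimate.

\begin{lemma}\label{l:scatter}
Under Assumption \ref{a:cont}, with probability at least $1-\alpha$, for all $k$ with $\delta_k+\eta_\alpha\le c$ and all $\ba,\bb\in\mathbb{R}^p$,
\[
|\ba^\top(\hat\Sig-\Sig)\bb|\le C(\delta_k+\eta_\alpha)(\norm{\ba}_{\Sig}+\beta_k\norm{\ba}_1)(\norm{\bb}_{\Sig}+\beta_k\norm{\bb}_1).
\]
\end{lemma}

For $\gamma>0$ define
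\[
\psi=\max_{1\le k\le p}\min\Bigl\{\frac{\tau^2}{k},\frac{\delta_k^2}{\gamma^2}\Bigr\}.
\]
Bounding the minimum by the geometric mean gives $\psi\le\tau\epsilon/\gamma$. When $\gamma=0$, we read $\min(x,x^2/\gamma)$ as $x$.

\begin{theorem}\label{t:upper}
Under Assumptions \ref{a:cont}--\ref{a:sparse}, with probability at least $1-\alpha$, every solution of (\ref{prog}) satisfies
\[
\cE(\hat\bw)\le C\bigl\{\tau\epsilon+\min(\eta,\eta^2/\gamma)\bigr\}
\qquad\text{and, if $\gamma>0$,}\qquad
\cL(\hat\bw)\le C\bigl(\psi+\eta_\alpha^2/\gamma^2\bigr).
\]
\end{theorem}

Compared with (\ref{old}), the factor $\tau^2$ becomes $\tau$ and the bias disappears. The cost of the outliers depends on neither $p$ nor $\tau$. For fixed $\alpha$, the next theorem shows that only the constants can be improved.

\begin{theorem}\label{t:lower}
Let $p_1\ge\max(p_2,2)$, $\tau\ge2$ and $0<\gamma\le1/2$. For every estimator $\bw$ there are an adversary and a Gaussian model, satisfying Assumptions \ref{a:cont}--\ref{a:sparse} and $\bI/2\preceq\Sig\preceq3\bI/2$, under which
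\[
\cL(\bw)\ge c\min\{1,\ \psi+\eta^2/\gamma^2\}
\]
with probability at least $1/4$. If $p\ge n^2$, the same statement holds for the event
\[
\cE(\bw)\ge c\min\bigl\{1,\ \tau\sqrt{(\log p)/n}+\min(\eta,\eta^2/\gamma)\bigr\},
\]
and $\gamma=0$ is then allowed.
\end{theorem}

A statistician can multiply each observation by an independent scalar. Theorem \ref{t:lower} therefore also holds for each fixed Gaussian scale mixture, such as a multivariate $t$ law.

\section{Polynomial-time estimation}

For computation we need one of the conditions in Lemma 1 of \citet{QLF}. The radial law remains arbitrary.

\begin{assu}[Condition number]\label{a:cond}
$\lambda_{\max}(\Sig)/\lambda_{\min}(\Sig)\le\kappa$.
\end{assu}

The algorithm takes $\tau,\eta,\kappa,\alpha$ as input. Its constants, and those in Lemma \ref{l:filter} and Theorem \ref{t:poly}, may depend on $\kappa$. With $L=\log(enp/\alpha)$, put
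\[
\epsilon_4=\frac{L^{5/2}}{\sqrt n},\qquad \upsilon=\tau^2\sqrt{\eta\epsilon_4},\qquad
\zeta=\eta\log\frac e\eta+\frac1p,\qquad \vartheta=\eta\log^2\frac e\eta+\frac1p,\qquad \ec=\tau^2\epsilon+\upsilon+\zeta.
\]
Let $\bJ={\rm diag}(\bI_{p_1},-\bI_{p_2})$. A symmetric matrix $\bV$ has block diagonal part $\bV^d=(\bV+\bJ\bV\bJ)/2$ and off-diagonal part $\bV^o=\bV-\bV^d$. We write $R_{\bV}(\bv)=\bV^o[\bv]/\bV^d[\bv]$.

Let $\mathcal M$ be the cone of fully symmetric arrays $M=(M_{ijkl})$ that are positive semidefinite as $p^2\times p^2$ matrices. For $M\in\mathcal M$ and symmetric $\bA$, define
\[
\norm{\bA}_M^2=\sum_{i,j,k,l}M_{ijkl}A_{ij}A_{kl},\qquad t_M(\bx)=\norm{\bx\bx^\top}_M^2.
\]
Both quantities are linear in $M$. Finally, put $\bY_i=\sqrt p\,\bU_i$ and $\Sig_q=\sum_iq_i\bY_i\bY_i^\top$ for weights $q=(q_i)$.

\medskip\noindent{\it Step 1 (filtering).} Start from $q_i=1/m$. If $\eta>0$, repeat the following. Find, to accuracy $\epsilon_4$, a maximizer of
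\begin{equation}\label{test}
\sum_iq_it_M(\bY_i)-(3+C_1\vartheta)\norm{\Sig_q}_M^2\qquad\text{over }M\in\mathcal M,\ \norm{M}_1\le1,
\end{equation}
where $C_1$ is a large constant. Stop if the value found is at most $C_1\epsilon_4$. Otherwise, assign weights $q_i'\in[0,q_i]$ of total mass at most $2\eta$ greedily, in decreasing order of $t_M(\bY_i)$. Then replace $q_i$ by $q_i-q_i't_M(\bY_i)/t_{\max}$, where $t_{\max}$ is the largest score with positive weight. Let $\tilde\Sig$ be the final $\Sig_q$.

\medskip\noindent{\it Step 2 (relaxation).} Let $\hat\bA$ maximize $\ip{\tilde\Sig^o}{\bA}$ subject to $\bA\succeq0$, $\ip{\tilde\Sig^d}{\bA}=1$ and $\norm{\bA}_1\le4\tau^2$. Draw $\tilde\bw$ from an orthonormal eigenbasis of $\hat\bA$, with probabilities proportional to the eigenvalues.

\medskip\noindent{\it Step 3 (refinement).} Let $\bl$ be a leading unit eigenvector of $\hat\bA$, and let
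\[
\mathcal C=\{\bv:\bl^\top\bv=1,\ \norm{\bv}_2\le2,\ \norm{\bv}_1\le2\sqrt\kappa\,\tau\}.
\]
For each multiple $\nu$ of $1/n$ in $[-1,1]$, put $\bN_\nu=\nu\tilde\Sig^d-\tilde\Sig^o$ and find $\bv_\nu\in\mathcal C$ with
\begin{equation}\label{stat}
\bv_\nu^\top\bN_\nu(\bx-\bv_\nu)\ge-1/n\qquad\text{for all }\bx\in\mathcal C.
\end{equation}
Let $\check\bw$ be the $\bv_\nu$ with the largest value of $R_{\tilde\Sig}$.

\medskip
The running time is polynomial in $n$ and $p$. Each round of Step 1 solves a semidefinite program and sets a weight to zero, so there are at most $m$ rounds. In Step 3 we have $\norm{\bN_\nu}_{\rm op}\le2p$. If some $\bx$ violates (\ref{stat}) at the current point, moving a fraction $1/(64np)$ of the way to $\bx$ lowers $\bN_\nu[\cdot]$ by at least $1/(128n^2p)$. Thus $O(n^2p^2)$ Frank--Wolfe steps suffice. Inverse-polynomial errors in solving the convex programs affect only the constants.

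Filtering is due to \citet{DKKLMS}, and \citet{Novikov} applied a degree-four filter to spatial signs without sparsity. The use of the Gaussian kurtosis 3 follows \citet{KMZ}, and the entrywise control of fourth moments follows \citet{DKKPP}. Step 2 is related to the relaxation of \citet{GMZ}, and the treatment of stationary points in Step 3 to \citet{Loh}.

\begin{lemma}\label{l:filter}
Let Assumptions \ref{a:cont} and \ref{a:cond} hold, let $\ec\le c$, and rescale $\Sig$ to have trace $p$. With probability at least $1-\alpha$, for all $\bA\succeq0$ and all $\ba,\bb\in\mathcal T=\{\bx:\norm{\bx}_2\le1,\norm{\bx}_1\le\tau\}$,
\begin{align}
|\ip{\tilde\Sig-\Sig}{\bA}|&\le C\bigl\{\zeta\,\tr\bA+(\epsilon+\upsilon/\tau^2)\norm{\bA}_1\bigr\},\label{fA}\\
|\ba^\top(\tilde\Sig-\Sig)\bb|&\le C\bigl\{\zeta\norm{\ba}_2\norm{\bb}_2+\tau\epsilon+\upsilon+\sqrt{\upsilon\zeta}\bigr\}.\label{fB}
\end{align}
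\end{lemma}

\begin{theorem}\label{t:poly}
Under Assumptions \ref{a:cont}--\ref{a:cond}, the following hold with probability at least $1-\alpha$.
\begin{itemize}
\item[(a)] Averaging over the draw in Step 2, $\E\{\cE(\tilde\bw)\mid\bX_1,\ldots,\bX_n\}\le C\ec$.
\item[(b)] If $\ec\le c\gamma$, then
\[
\tfrac12\gamma\,\cL(\check\bw)\le\cE(\check\bw)\le C\bigl\{\tau\epsilon+\upsilon+\sqrt{\upsilon\zeta}+\zeta^2/\gamma\bigr\}.
\]
\end{itemize}
\end{theorem}

Suppose first that $\eta=0$. The condition in (b) then holds whenever (\ref{old}) is a small multiple of $\gamma$, which is the range where the angle bound of \citet{QLF} is informative. In that range we obtain $\cL(\check\bw)\le C\{\tau\epsilon/\gamma+(p\gamma)^{-2}\}$, and for $p\ge n^2$ this is the minimax rate. Suppose next that $\eta\ge1/p$ and that $n$ exceeds a fixed polynomial in $\tau$, $1/\eta$ and $L$. Then (b) gives $\cL(\check\bw)\le C\eta^2\log^2(e/\eta)/\gamma^2$, which is optimal apart from the logarithm.

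It remains to ask whether the terms $\tau^2\epsilon$ and $\upsilon$ in (a) are needed. We answer this for low-degree polynomials, a standard proxy for efficient tests \citep{KWB}. The construction uses the moment matching idea of \citet{DKS}.

\begin{theorem}\label{t:ld}
Let $\tau\ge2$, $s=\lfloor\tau^2/2\rfloor$, $\min(p_1,p_2)\ge2s^2$ and $K\ge1$. Put
\[
\rho_K=c\min\bigl\{1,\ K^{-1}\tau^2\bigl(n^{-1/2}+\eta^{1/2}n^{-1/4}\bigr)\bigr\}.
\]
Let $P_0$ be the law of $n$ independent $N(\boldsymbol 0,\bI)$ vectors. There is a mixture $P_1$ of laws of contaminated Gaussian samples with the following properties. Each scatter matrix satisfies Assumption \ref{a:sparse}, $\bI/2\preceq\Sig\preceq\bI$, $\rho_1\ge\rho_K$ and $\rho_2=0$. At most $\eta n$ observations are replaced, except with probability $e^{-\sqrt n/6}$. Every polynomial $f$ of degree at most $K$ in the data satisfies
\[
|\E_{P_1}f-\E_{P_0}f|\le\{{\rm var}_{P_0}(f)\}^{1/2}.
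\]
\end{theorem}

An estimator with $\cE\le\rho_1/2$ yields a test between these models when $\rho_1\gg\eta+n^{-1/2}$: compute the sign correlation of the two fitted variates on a second sample. Taking $K$ polylogarithmic, Theorems \ref{t:lower} and \ref{t:ld} thus match Theorem \ref{t:poly}(a) up to logarithmic factors, for $p$ as in those theorems. In particular, a fixed small accuracy is attainable with $n\asymp s\log p$ by Theorem \ref{t:upper}, whereas the efficient threshold is $n\asymp s^2+\eta^2s^4$ up to logarithmic factors. Unlike the barrier of \citet{DKKPP}, this one already obstructs detection of a signal of constant size.

\section{Conclusion}

This paper shows that sparse CCA has the same minimax rate over all elliptical laws as over Gaussian laws, with or without adversarial outliers. It also gives a polynomial-time method whose loss in correlation, without a gap assumption, matches a low-degree lower bound up to logarithmic factors.

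Several questions remain. Theorem \ref{t:ld} concerns polynomials and is evidence, not proof, of hardness for all efficient algorithms. We do not know whether Assumption \ref{a:cond} and the term $1/p$ can be removed from Theorem \ref{t:poly}, or whether part (b) is optimal between the two regimes discussed above. The semidefinite programs in Step 1 are large, and we have not studied them numerically.

\section{Appendix}

Put $\bD=\Sig^d$, $\bH=\rho_1\bD-\Sig^o$ and $\bw_*=(\bw_{1,*},\bw_{2,*})/\sqrt2$. Then $\norm{\bw_*}_{\bD}=1$, $\norm{\bw_*}_1\le\sqrt2\tau$ and $\bH\bw_*=\boldsymbol 0$. The nonzero eigenvalues of $\bD^{-1/2}\Sig^o\bD^{-1/2}$ are among the $\pm\rho_k$. Hence $\Sig\preceq2\bD$ and
\begin{equation}\label{curv}
\bH[\bx]\ge\gamma\min_t\norm{\bx-t\bw_*}_{\bD}^2\qquad\text{for all }\bx.
\end{equation}
The second inequality in part (i) below is a form of Lemma 2 of \citet{QLF}, which they derive from \citet{Mai}.

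\begin{lemma}\label{l:pert}
(i) For $\bv\ne\boldsymbol 0$, we have $\cE(\bv)\le2\bH[\bv]/\bD[\bv]$ and $\gamma\cL(\bv)\le2\cE(\bv)$.

(ii) Let $T\ge\sqrt2\tau$ and $\mathcal V=\{\ba:\norm{\ba}_{\bD}\le1,\norm{\ba}_1\le2T\}$. Suppose that $\bV\succeq0$ satisfies
\[
|\ba^\top(\bV-\Sig)\bb|\le\xi\norm{\ba}_{\bD}\norm{\bb}_{\bD}+\Delta\qquad(\ba,\bb\in\mathcal V),
\]
with $\xi+\Delta\le c$. If $\norm{\bv}_1\le T\norm{\bv}_{\bD}$ and $R_{\bV}(\bv)\ge R_{\bV}(\bw_*)-\Delta$, then $\cE(\bv)\le C\{\Delta+\min(\xi,\xi^2/\gamma)\}$.
\end{lemma}

\begin{proof}
(i) We have $\bH[\bv]/\bD[\bv]=\rho_1-R_{\Sig}(\bv)$, and $R_{\Sig}(\bv)$ is the correlation $\rho_1-\cE(\bv)$ multiplied by a number in $[0,1]$. If that correlation is nonnegative, then $\cE\le\rho_1-R_{\Sig}$. Otherwise $\cE\le2\rho_1\le2(\rho_1-R_{\Sig})$.

The second claim is clear if a block vanishes. If not, rescale both blocks to have $\Sig_j$-norm $1/\sqrt2$, and let $\theta_1,\theta_2$ be the angles in the definition of $\cL$. By (\ref{curv}),
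\[
\cE(\bv)=\bH[\bv]\ge\gamma\{1-(\cos\theta_1+\cos\theta_2)^2/4\}\ge\gamma(\sin^2\theta_1+\sin^2\theta_2)/2.
\]

(ii) The set $\mathcal V$ and the norm $\norm{\cdot}_{\bD}$ are invariant under $\bJ$, so the hypothesis also holds for $(\bV-\Sig)^d$ and $(\bV-\Sig)^o$. Thus $\nu=R_{\bV}(\bw_*)$ satisfies $|\nu-\rho_1|\le C(\xi+\Delta)$. Put $\bN=\nu\bV^d-\bV^o$ and
\[
\bF=\bN-\bH=(\nu-\rho_1)\bD+\nu(\bV-\Sig)^d-(\bV-\Sig)^o.
\]
Then $\bF[\bw_*]=0$, and $|\ba^\top\bF\bb|\le C(\xi\norm{\ba}_{\bD}\norm{\bb}_{\bD}+\Delta)$ on $\mathcal V$.

Normalize $\norm{\bv}_{\bD}=1$ and write $\bv=t\bw_*+\bh$ with $\bh^\top\bD\bw_*=0$. Then $|t|\le1$ and $\bv,\bh\in\mathcal V$. Since $\bN[\bv]\le\Delta\bV^d[\bv]\le2\Delta$,
\[
\bH[\bv]=\bN[\bv]-2t\,\bw_*^\top\bF\bh-\bF[\bh]\le C(\Delta+\xi\norm{\bh}_{\bD}).
\]
Now use either $\norm{\bh}_{\bD}\le1$ or $\gamma\norm{\bh}_{\bD}^2\le\bH[\bv]$, and apply (i).
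\end{proof}

\begin{proof}[Proof of Lemma \ref{l:scatter}]
Sheppard's formula states that $\E\,\sgn(\ba^\top\bG)\sgn(\bb^\top\bG)=(2/\pi)\arcsin\cor_{\Sig}(\ba,\bb)$. On a fixed set of $k$ coordinates these products of signs form a VC class of dimension $O(k)$. By the VC and bounded difference inequalities, their averages over the clean sample deviate uniformly by at most $C\sqrt{(k+t)/n}$, with probability at least $1-e^{-t}$. Take $t=k\log(ep/k)+k+\log(1/\alpha)$ and a union bound over all sets and all $k$. Contamination changes each average by at most $4\eta$. With probability at least $1-\alpha$, therefore,
\[
d_k(\Sig)\le C_0\delta_k+C\eta_\alpha\qquad\text{for all }k.
\]
By the definition of $\hat\Sig$, the same bound holds for $d_k(\hat\Sig)$ with a larger $C$.

Take a set of at most $2k$ coordinates. Enlarge it to a set $I$ of size $k'=\min(2k+2,p)$ that contains an index with $\Sigma_{jj}=1$ and an index with $\hat\Sigma_{jj}=1$. We have $\delta_{k'}\le2\delta_k$. Since the sine is 1-Lipschitz, $|\cor_{\hat\Sig}-\cor_{\Sig}|\le d:=C(\delta_k+\eta_\alpha)\le1/2$ for vectors supported on $I$.

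Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $\hat\Sig_{II}$ relative to $\Sig_{II}$, with $\Sig$-orthonormal eigenvectors $\bz_-,\bz_+$. The pair $\bz_+\pm\bz_-$ has $\cor_{\Sig}=0$, so $(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)\le d$. The two special indices give $\lambda_-\le1\le\lambda_+$. Hence $|\lambda_\pm-1|\le4d$, and
\begin{equation}\label{sp}
|\ba^\top(\hat\Sig-\Sig)\bb|\le4d\norm{\ba}_{\Sig}\norm{\bb}_{\Sig}\qquad\text{for all $k$-sparse }\ba,\bb.
\end{equation}
This proves the lemma for $k=p$.

For $k<p$ we use Maurey's sampling argument, as in the transfer principle of \citet{Oliveira}. Let $\tilde\ba$ be the average of $k$ independent vectors, each equal to $\norm{\ba}_1\sgn(a_j)\be_j$ with probability $|a_j|/\norm{\ba}_1$. Then $\E\tilde\ba=\ba$, and $\E\norm{\tilde\ba}_{\Sig}^2\le\norm{\ba}_{\Sig}^2+\norm{\ba}_1^2/k$ because $\Sigma_{jj}\le1$. Construct $\tilde\bb$ independently in the same way. Apply (\ref{sp}) to $\tilde\ba,\tilde\bb$ and use $\ba^\top(\hat\Sig-\Sig)\bb=\E\,\tilde\ba^\top(\hat\Sig-\Sig)\tilde\bb$.
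\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Work on the event of Lemma \ref{l:scatter} and put $\xi_k=\delta_k+\eta_\alpha$. We claim that, for every $k$ with $\tau\beta_k\le1$,
\begin{equation}\label{master}
\cE(\hat\bw)\le C\{\xi_k\tau\beta_k+\min(\xi_k,\xi_k^2/\gamma)\}.
\end{equation}
This is trivial unless $\xi_k\le c$. In that case Lemma \ref{l:scatter} and $\Sig\preceq2\bD$ give the bilinear hypothesis of Lemma \ref{l:pert}(ii) for $\bV=\hat\Sig$, with $T=4\tau$, $\xi=C\xi_k$ and $\Delta=C\xi_k\tau\beta_k$.

In particular $\hat\Sig_j[\bw_{j,*}]\ge1/4$. The true pair, normalized by $\hat\Sig$, is therefore feasible in (\ref{prog}) with either choice of signs. It follows that $R_{\hat\Sig}(\hat\bw)\ge R_{\hat\Sig}(\bw_*)$. If $\norm{\hat\bw}_{\bD}<1$, then $\hat\bw\in\mathcal V$ and $2=\hat\Sig^d[\hat\bw]\le1+\xi+\Delta$, which is impossible. So $\norm{\hat\bw}_1\le4\tau\le T\norm{\hat\bw}_{\bD}$, and Lemma \ref{l:pert}(ii) gives (\ref{master}).

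Choose $k=\min\{p,\lceil(\tau+\eta/\epsilon)^2\rceil\}$. Then $\xi_k\le2\epsilon\sqrt k+\eta\le C(\tau\epsilon+\eta)$ and $\tau\beta_k\le\tau\epsilon/(\tau\epsilon+\eta)$. Considering the cases $\eta\le\tau\epsilon$ and $\eta>\tau\epsilon$ in (\ref{master}) gives the first bound.

For the second bound we may assume $\psi<1$. By (\ref{master}) and Lemma \ref{l:pert}(i), $\cL(\hat\bw)\le C(\tau^2\beta_k^2+\xi_k^2/\gamma^2)$ whenever $\tau\beta_k\le1$. Let $k$ be the least index with $\delta_k^2/\gamma^2\ge\tau^2/k$. Then $\tau^2/k\le\psi<1$, so $k>1$ and $\delta_k^2\le2\delta_{k-1}^2\le2\gamma^2\psi$. If there is no such index, take $k=p$, for which $\beta_p=0$ and $\delta_p^2\le\gamma^2\psi$. Either choice gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
For a unit vector $\bz\in\mathbb{R}^{p_1}$, let $P_{\bz}$ be the centred Gaussian law with $\Sig_j=\bI$ and $\Sig_{12}=\gamma\bz\be_1^\top$. Its canonical pair is $(\bz,\be_1)$ and its gap is $\gamma$. Since the spectra lie in $[1/2,3/2]$, we have ${\rm KL}(P_{\bz},P_{\bz'})\le C\gamma^2\norm{\bz-\bz'}_2^2$. Recall also that $\sin\angle$ is a metric on lines.

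First take $\bz=\be_1$ and $\bz'=\sqrt{1-t^2}\,\be_1+t\be_2$, with $t=c\min\{1,\max(\eta,n^{-1/2})/\gamma\}$. If $\eta\le n^{-1/2}$, Pinsker's inequality shows that the two sample laws are within $1/4$ in total variation. If $\eta>n^{-1/2}$, it gives ${\rm TV}(P_{\bz},P_{\bz'})\le\eta/4$. Under a maximal coupling the two samples then differ in more than $\eta n$ places with probability at most $1/4$, and otherwise the adversary can turn one into the other. In both cases $\cL\ge t^2/4$ with probability at least $3/8$ under one of the two models. This gives the term $\eta^2/\gamma^2$. It also gives the term $\psi\le p/(n\gamma^2)$ when $p$ is below any fixed constant.

For large $p$ we use a packing as in \citet{VuLei}. Let $k$ attain $\psi$, and put $k'=\min\{k,\lfloor(p_1-1)/4\rfloor\}$. By Lemma 4.10 of \citet{Massart}, there is a set $\Omega$ of binary vectors of weight $k'$ on the coordinates $2,\ldots,p_1$, with Hamming distances above $k'/2$ and
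\[
\log|\Omega|\ge0.233\,k'\log\{(p_1-1)/k'\}\ge c'n\delta_k^2.
\]
Put $\bz_\omega=\sqrt{1-t^2}\,\be_1+t\omega/\sqrt{k'}$ for $\omega\in\Omega$, where now $t^2=c\min(1,\psi)$. Then $\norm{\bz_\omega}_1\le1+t\sqrt k\le\tau$. Distinct members have $\sin^2\angle\ge t^2/4$. The divergences between sample laws are at most $Cn\gamma^2t^2\le Ccn\delta_k^2$. For small $c$, Fano's inequality gives $\cL\ge t^2/16$ with probability at least $1/2$ under some member. The first claim follows.

Now let $p\ge n^2$ and $\epsilon_0=\sqrt{\log(ep)/n}$. Apply the first claim with the gap $\gamma'=\min\{1/2,\max(\gamma,\tau\epsilon_0+\eta)\}\ge\gamma$. The index $k=\lceil(\gamma'/\epsilon_0)\min(\tau,\gamma'/\epsilon_0)\rceil$ is at most $n$, so $\delta_k^2\ge k\epsilon_0^2/2$. It shows that the corresponding $\psi$ is at least $\min(1,\tau\epsilon_0/\gamma')/2$. By Lemma \ref{l:pert}(i), $\cE\ge c\min\{\gamma',\tau\epsilon_0+\eta^2/\gamma'\}$ with probability at least $1/4$. Each of the three possible values of $\gamma'$ gives the stated bound.
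\end{proof}

\begin{proof}[Proof of Lemma \ref{l:filter}]
Now $\tr\Sig=p$, so the spectrum lies in $[1/\kappa,\kappa]$. The condition $\ec\le c$ makes $\eta$, $\vartheta$, $1/p$ and $\tau\epsilon$ as small as we need.

For $M\in\mathcal M$, the function $\norm{\cdot}_M$ is a Euclidean seminorm with $\norm{\bA}_M^2\le\norm{M}_1\norm{\bA}_\infty^2$. By the symmetry of $M$, the associated inner product of $\bx\bx^\top$ and $\bz\bz^\top$ equals $(\bx\otimes\bz)^\top M(\bx\otimes\bz)\ge0$. Hence $0\preceq\bA\preceq\bB$ implies $\norm{\bA}_M\le\norm{\bB}_M$. By Isserlis' formula, $t_M$ has mean $3\norm{\bV}_M^2$ under $N(\boldsymbol 0,\bV)$. We write $\sigma=\norm{\Sig}_M$.

\smallskip\noindent{\it Population moments.} Let $\bY=\sqrt p\,U(\bG)$ and $\bS=\E\bY\bY^\top$. We use an integral representation of the kind given by \citet{Durre}. Insert $x^{-l}=\int_0^\infty t^{l-1}e^{-tx}dt$, for $l=1,2$, with $x=\norm{\bG}_2^2/p$. This gives
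\[
\bS=\int_0^\infty\phi(t)\Sig_t\,dt,\qquad \E\,t_M(\bY)=3\int_0^\infty t\,\phi(t)\norm{\Sig_t}_M^2\,dt,
\]
where $\Sig_t=\Sig(\bI+2t\Sig/p)^{-1}$ and $\phi(t)=\det(\bI+2t\Sig/p)^{-1/2}$. With $\beta=\kappa/p$, we have $(1-2t\beta)_+\Sig\preceq\Sig_t\preceq\Sig$. Concavity of the logarithm gives $e^{-t}\le\phi(t)\le(1+2t\beta)^{-1/(2\beta)}$. Integrating,
\begin{equation}\label{pop}
(1-2\beta)\Sig\preceq\bS\preceq\frac{\Sig}{1-2\beta},\qquad
3(1-8\beta)\sigma^2\le\E\,t_M(\bY)\le\frac{3\sigma^2}{(1-2\beta)(1-4\beta)}.
\end{equation}

A nonnegative quartic polynomial $f$ of a Gaussian vector satisfies $\norm{f}_{L_l}\le Cl^2\E f$ for $l\ge1$ \citep[Chapter 5]{Janson}. Write $\bG=r_0\Sig^{1/2}\bu$, where $r_0^2\sim\chi^2_p$ is independent of $\bu$. Then $t_M(\bY)\le\kappa^2p^2t_M(\Sig^{1/2}\bu)$ and $\E r_0^{4l}\ge p^{2l}$. Therefore
\begin{equation}\label{hyp}
\norm{t_M(\bY)}_{L_l}\le\kappa^2\norm{t_M(\bG)}_{L_l}\le C_2l^2\sigma^2.
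\end{equation}
Taking $M=\ba^{\otimes4}$ shows that $\ba^\top\bY$ has sub-Gaussian norm at most $C\norm{\ba}_2$.

\smallskip\noindent{\it The clean sample.} Let $\bY_i^\circ$ be the values before contamination, with second moment matrix $\bS^\circ$. We use Theorem 5.5 of \citet{Dirksen}, combined with the majorizing measure theorem. For such sub-Gaussian vectors and a symmetric subset of the unit ball with Gaussian width $w$, it gives
\[
\sup_{\ba}|(\bS^\circ-\bS)[\ba]|\le C\{(w+\sqrt t)/\sqrt m+(w^2+t)/m\}
\]
with probability at least $1-e^{-t}$, for $t\ge1$. The width of $\mathcal T$ is at most $\tau\sqrt{2\log(2p)}$. Polarizing, and repeating the argument with $\tau=1$, we get with probability at least $1-\alpha/2$
\begin{equation}\label{second}
\sup_{\ba,\bb\in\mathcal T}|\ba^\top(\bS^\circ-\bS)\bb|\le C\tau\epsilon,\qquad\norm{\bS^\circ-\bS}_\infty\le C\epsilon.
\end{equation}
If $\eta=0$, then $\tilde\Sig=\bS^\circ$ and the lemma follows from (\ref{pop}) and (\ref{second}). From now on $\eta\ge1/n$.

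Fix $0\le\Lambda\le CL^2$. Then $t_M(\bY)-\Lambda\sigma^2=\ip{M}{W}$ with $W=\bY^{\otimes4}-\Lambda\Sig\otimes\Sig$, and each entry of $W$ has $L_L$ norm at most $CL^2$. Let $P_m$ denote the average over the clean sample, and let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle \citep[Theorem 4.12]{LT}, followed by Khintchine's inequality for each entry, give
\[
\Bigl\lVert\sup_{M\in\mathcal M,\,\norm{M}_1\le1}|(P_m-\E)\ip{M}{W}_+|\Bigr\rVert_{L_L}
\le4\Bigl\lVert\,\norm{\tfrac1m\textstyle\sum_i\varepsilon_iW_i}_\infty\Bigr\rVert_{L_L}
\le Cp^{4/L}\frac{L^{5/2}}{\sqrt m}\le C\epsilon_4.
\]
By Markov's inequality the supremum is at most $C\epsilon_4$ with probability at least $1-\alpha/4$. We use this for $\Lambda=0$ and for $\Lambda=eC_2l^2$ with $l=\log(e/\eta)\le L$. For the latter value, (\ref{hyp}) gives $\E\{t_M(\bY)-\Lambda\sigma^2\}_+\le e^{-l}\Lambda\sigma^2\le\eta\Lambda\sigma^2$.

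The rest of the proof is deterministic. Let $M\in\mathcal M$ with $\norm{M}_1\le1$, so that $\sigma\le\kappa$, and put $\Xi=\vartheta\sigma^2+\epsilon_4$. For all weights $x_i\in[0,1/m]$ of total mass at most $4\eta$,
\begin{equation}\label{res}
\sum_ix_it_M(\bY_i^\circ)\le4\eta\Lambda\sigma^2+P_m(t_M-\Lambda\sigma^2)_+\le C_*\Xi.
\end{equation}
The constant $C_*$, which we enlarge below, does not depend on $C_1$.

\smallskip\noindent{\it The filter.} Let $\cB$ be the set of altered indices. We show by induction that
\begin{equation}\label{inv}
\sum_{i\notin\cB}(1/m-q_i)\le\sum_{i\in\cB}(1/m-q_i)
\end{equation}
throughout Step 1. This holds at the start. Assume it holds for the current weights, and write $\Sig_q=\bS^\circ-\bR+\bB$, where
\[
\bB=\sum_{i\in\cB}q_i\bY_i\bY_i^\top,\qquad\bR=\sum_ix_i\bY_i^\circ\bY_i^{\circ\top},\qquad x_i=1/m-q_iI(i\notin\cB).
\]
By (\ref{inv}), $\sum_ix_i\le4\eta$. Put $g=\norm{\bS^\circ-\bR}_M$, $b=\norm{\bB}_M$ and $T_{\cB}=\sum_{i\in\cB}q_it_M(\bY_i)$. The triangle and Cauchy--Schwarz inequalities, with (\ref{res}), give
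\[
\norm{\bR}_M^2\le4C_*\eta\Xi,\qquad b^2\le2\eta T_{\cB}.
\]
By (\ref{pop}) and (\ref{second}), it follows that $|g-\sigma|\le C(\epsilon+\sigma/p+\sqrt{\eta\Xi})$. Each of $\sigma\epsilon$, $\sigma^2/p$ and $\sigma\sqrt{\eta\Xi}$ is at most $C\Xi$. Using also (\ref{pop}), (\ref{res}) and the case $\Lambda=0$, we obtain
\begin{equation}\label{good}
|g^2-\sigma^2|\le C_*\Xi,\qquad\Bigl|\sum_{i\notin\cB}q_it_M(\bY_i)-3\sigma^2\Bigr|\le C_*\Xi.
\end{equation}
Since $\bS^\circ-\bR$ and $\bB$ are positive semidefinite, $g\le\norm{\Sig_q}_M\le g+b$.

Take $C_1=12C_*$. Suppose the filter does not stop, and let $M$ be the array it finds. By (\ref{good}), $\vartheta g^2+\epsilon_4\ge\Xi/2$, and so
\[
T_{\cB}\ge(3+C_1\vartheta)g^2+C_1\epsilon_4-3\sigma^2-C_*\Xi\ge(C_1/2-4C_*)\Xi=2C_*\Xi.
\]
The altered points have total weight at most $2\eta$, so the greedy choice satisfies $\sum_iq_i't_M(\bY_i)\ge T_{\cB}$. By (\ref{res}), the unaltered points contribute at most $C_*\Xi$ to this sum, which is at most half of it. The update therefore removes at least as much weight from $\cB$ as from its complement, and (\ref{inv}) is preserved.

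When the filter stops, (\ref{test}) is at most $2C_1\epsilon_4$ for every admissible $M$. By (\ref{good}),
\[
T_{\cB}\le(3+C_1\vartheta)(g+b)^2+2C_1\epsilon_4-3\sigma^2+C_*\Xi\le C(\Xi+gb+b^2).
\]
Combining this with $b^2\le2\eta T_{\cB}$, for small $\eta$, gives $b^2\le C(\eta\Xi+\eta^2g^2)\le C\eta\Xi$. Since $\sqrt{\eta\vartheta}\le2\zeta$, homogeneity yields
\[
\norm{\bB}_M+\norm{\bR}_M\le C\bigl\{\zeta\norm{\Sig}_M+(\eta\epsilon_4\norm{M}_1)^{1/2}\bigr\}\qquad\text{for all }M\in\mathcal M.
\]

Given $\bA\succeq0$, take $M=\E\bz^{\otimes4}$ with $\bz\sim N(\boldsymbol 0,\bA)$. Then $\norm{M}_1\le3\norm{\bA}_1^2$ and $\norm{\Sig}_M^2\le3\ip{\Sig}{\bA}^2$. Jensen's inequality gives $\ip{\bB}{\bA}\le\norm{\bB}_M$, and likewise for $\bR$. Hence
\[
\ip{\bB+\bR}{\bA}\le C\{\zeta\,\tr\bA+(\upsilon/\tau^2)\norm{\bA}_1\}.
\]
With (\ref{pop}) and (\ref{second}), this proves (\ref{fA}). Taking $\bA=\ba\ba^\top$ gives $(\bB+\bR)[\ba]\le C(\zeta\norm{\ba}_2^2+\upsilon)$ on $\mathcal T$. The Cauchy--Schwarz inequality for $\bB$ and for $\bR$, with (\ref{pop}) and (\ref{second}), then proves (\ref{fB}).
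\end{proof}

\begin{proof}[Proof of Theorem \ref{t:poly}]
We may assume $\ec\le c$, and we work on the event of Lemma \ref{l:filter}. Rescaling $\Sig$ to trace $p$ leaves the losses unchanged and does not increase $\norm{\bw_{j,*}}_1$. By invariance under $\bJ$, (\ref{fA}) and (\ref{fB}) also hold for the block diagonal and off-diagonal parts of $\tilde\Sig-\Sig$.

(a) By (\ref{fA}), the matrix $\bw_*\bw_*^\top/\tilde\Sig^d[\bw_*]$ is feasible in Step 2 and has value at least $\rho_1-C\ec$. Since $\tr\hat\bA\le\kappa\ip{\bD}{\hat\bA}$, (\ref{fA}) also gives $|\ip{\bD}{\hat\bA}-1|\le C\ec$. Thus $1/C\le\tr\hat\bA\le C$ and $\ip{\Sig^o}{\hat\bA}\ge\rho_1-C\ec$, so that
\begin{equation}\label{sdp}
\ip{\bH}{\hat\bA}\le C\ec.
\end{equation}
By Lemma \ref{l:pert}(i), the conditional mean of $\cE(\tilde\bw)$ is at most $2\kappa\ip{\bH}{\hat\bA}/\tr\hat\bA\le C\ec$.

(b) Let $\bar\bw=\bw_*/\norm{\bw_*}_2$. By (\ref{curv}), $\bH\succeq(\gamma/\kappa)(\bI-\bar\bw\bar\bw^\top)$. As $\ec\le c\gamma$, (\ref{sdp}) gives $\tr\hat\bA-\hat\bA[\bar\bw]\le\tr\hat\bA/3$. The leading eigenvalue $\lambda$ of $\hat\bA$ is therefore at least $2\tr\hat\bA/3$, and $\lambda\{1-(\bl^\top\bar\bw)^2\}\le\tr\hat\bA/3$. Hence $(\bl^\top\bar\bw)^2\ge1/2$. It follows that $\bw^\circ=\bar\bw/(\bl^\top\bar\bw)$ lies in $\mathcal C$, and that
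\[
\bH[\bh]\ge\gamma\norm{\bh}_2^2/(2\kappa)\qquad\text{whenever }\bl^\top\bh=0.
\]

Put $\Delta=\tau\epsilon+\upsilon+\sqrt{\upsilon\zeta}$, so that $1/n\le\Delta\le2\ec$. By homogeneity, (\ref{fB}) extends to any constant multiple of $\mathcal T$. In particular $1/C\le\tilde\Sig^d[\bv]\le C$ on $\mathcal C$. Choose a grid point $\nu$ within $1/n$ of $R_{\tilde\Sig}(\bw_*)$. Then $|\nu-\rho_1|\le C\ec$ and $\bN_\nu[\bw^\circ]\le C/n$. The vector $\bh=\bw^\circ-\bv_\nu$ is orthogonal to $\bl$, so
\[
\bN_\nu[\bh]\ge\bH[\bh]-C\ec\norm{\bh}_2^2-C\Delta\ge-C\Delta.
\]
Together with (\ref{stat}), this gives
\[
\bN_\nu[\bv_\nu]=\bN_\nu[\bw^\circ]-2\bv_\nu^\top\bN_\nu\bh-\bN_\nu[\bh]\le C\Delta.
\]
Therefore $R_{\tilde\Sig}(\check\bw)\ge R_{\tilde\Sig}(\bv_\nu)\ge R_{\tilde\Sig}(\bw_*)-C\Delta$. Since $\check\bw\in\mathcal C$, we have $\norm{\check\bw}_1\le2\kappa\tau\norm{\check\bw}_{\bD}$. Lemma \ref{l:pert}, with $T=2\kappa\tau$, $\xi=C\zeta$ and $C\Delta$ in place of $\Delta$, completes the proof.
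\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ld}]
In each block fix $s$ disjoint groups of $2s$ coordinates. Form a unit vector $\bx$ by choosing, independently and uniformly, one coordinate in each group and one of the values $\pm(2s)^{-1/2}$ for it. Put $\theta=2\rho_K\le1/2$ and $\Sig=\bI-\theta\bx\bx^\top$. This matrix has largest diagonal entry one, $\rho_1=\theta/(2-\theta)\ge\rho_K$, $\rho_2=0$, and $\norm{\bw_{j,*}}_1^2=s/(1-\theta/2)\le\tau^2$.

Given $\bx$, draw the observations independently from $N(\boldsymbol 0,\bI+V\bx\bx^\top)$, with a fresh scalar $V$ each time. If $\eta<n^{-1/2}$, set $V=-\theta$, so that nothing is replaced. Otherwise put $\chi=\eta/2$, and let $V=-\theta$ with probability $1-\chi$ and $V=\theta(1-\chi)/\chi$ with probability $\chi$. The second case counts as a replacement, and Chernoff's bound gives the claim on the number of replacements.

Let $h_a$, indexed by multi-indices $a$, be the orthonormal Hermite polynomials. For one observation,
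\[
\E\exp(\bz^\top\bX-\norm{\bz}_2^2/2)=\E\exp\{V(\bz^\top\bx)^2/2\}.
\]
Comparing coefficients shows that $h_a$ has mean zero when $|a|$ is odd. For two directions $\bx,\bx'$ with $\omega=\bx^\top\bx'$, it also shows that
\[
\sum_{|a|=2j}\E_{\bx}h_a\;\E_{\bx'}h_a=\binom{2j}{j}4^{-j}(\E V^j)^2\omega^{2j}.
\]
Now let $\bx,\bx'$ be independent draws. Then $2s\omega$ is a sum of $2s$ independent variables, each equal to $1$ and to $-1$ with probability $1/(4s)$, and to $0$ otherwise. So $\E\cosh(2s\omega)\le e^{\cosh1-1}<2$, and hence $\E(2s\omega)^{2j}\le(2j)!$. With $y=K/(2s)$, this gives $\E\omega^{2j}\le y^{2j}$ for $2j\le K$.

For the whole sample, $\sum_{|a|\le K}(\E_{P_1}h_a)^2$ is the expectation of the part of degree at most $K$ in $\omega$ of $\{\sum_{j\ge0}\binom{2j}{j}4^{-j}(\E V^j)^2\omega^{2j}\}^n$. All coefficients are nonnegative, and therefore
\[
\sum_{|a|\le K}(\E_{P_1}h_a)^2\le(1+Q)^n,\qquad Q=\sum_{j\ge1}(\E V^j)^2y^{2j}.
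\]
Since $s\ge\tau^2/4$, we have $\theta y\le4c(n^{-1/2}+\eta^{1/2}n^{-1/4})$, where $c$ is the constant in $\rho_K$. If $\eta<n^{-1/2}$, then $Q\le2(\theta y)^2\le128c^2/n$. Otherwise $\E V=0$, $|\E V^j|\le2\chi(\theta/\chi)^j$, and $\theta y/\chi\le16c\,\eta^{-1/2}n^{-1/4}\le16c$. In that case $Q\le8\chi^2(\theta y/\chi)^4\le2(16c)^4/n$.

For small $c$, both cases give $(1+Q)^n\le2$, that is, $\sum_{1\le|a|\le K}(\E_{P_1}h_a)^2\le1$. Expand $f$ in the Hermite basis and apply the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
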